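# Closed-Loop Higher-Order Describing Functions for Reset Control with Any Number of Resets: A Fredholm Alternative for the Convexified Reset Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical formulas for the closed-loop Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) of reset control systems assume two resets per cycle and approximate the reset instants. They also presuppose that a periodic response exists. This paper treats any number of resets and reset states, for loops whose linear path from the reset controller to the trigger has relative degree at least two. The zero-crossing law is kept at simple zeros of the trigger and is convexified at multiple zeros.

Three results are proved. (1) At each frequency whose odd harmonics avoid the open-loop and base-linear poles, either the unforced loop has a nonzero half-wave symmetric oscillation, or every sinusoidal input has a half-wave symmetric response with exactly expressed HOSIDFs. (2) An inequality at the odd harmonics, implied by the $H_\beta$ condition, excludes the first alternative and confines each HOSIDF to an explicit disc. (3) Outside the first alternative, the responses obtained by keeping $N$ harmonics of the trigger approach the exact ones. The model of Zhang and HosseinNia is the case $N=1$.

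A case study shows that the existence result is false without partial resets, even under the $H_\beta$ condition. Uniqueness and attractivity of the responses are not claimed.

## 1. Introduction

Reset controllers, beginning with the Clegg integrator [1], contract part of their state when a trigger signal crosses zero. Their describing function has less phase lag than that of a linear filter with the same gain slope [2], which makes them attractive for precision motion control. Designers in this field work with frequency response data, and the harmonics created by the resets are described by HOSIDFs [3].

In closed loop these harmonics return to the trigger, where they move the reset instants and can create new ones. Saikumar et al. [4] and Zhang et al. [5] derived approximate closed-loop HOSIDFs. Zhang and HosseinNia [6, Theorem 2] extended them to a structure with a shaping filter and with series and parallel compensators. Their theorem needs one reset state, a convergent loop, two resets per cycle, and a trigger equal to its first harmonic. Practical designs can violate the two-reset condition over wide frequency bands [7]. Recent design methods nevertheless use approximations of this kind [8].

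The closest exact results are the following. Beker et al. [9] studied forced oscillations in state space. Dastjerdi et al. [10] gave state-space equations for any number of resets, and inferred their solvability from the $H_\beta$ condition [11]. Section 6 shows that this condition does not guarantee solvability. Buitenhuis et al. [12] represented resets by impulses. Their description is exact once the reset instants and states are known, and they solve it approximately. Krebbekx et al. [13] bound frequency-dependent gains of nonlinear loops, assuming a unique periodic steady state. To our knowledge, no existence theorem covers the multiple-reset range.

This study improves [6, Theorem 2] in three ways. All three use Assumption 1 below (a pole and relative-degree condition) and a reset law that is convexified at multiple zeros of the trigger.

- First, Theorem 1 gives existence and the exact form of the closed-loop HOSIDFs whenever the unforced loop has no symmetric oscillation at the input frequency. It needs no stability or convergence hypothesis, and no bound on the number of resets or reset states.
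- Second, Theorem 2 gives a frequency response test for this hypothesis. When the test holds, it also bounds every HOSIDF, independently of the reset pattern.
- Third, Theorem 3 embeds the first-harmonic model of [6] in a sequence of models whose responses approach the exact ones. For rational loops it gives the rate at nondegenerate responses with only simple zeros.

Several tools are borrowed. The impulse representation is that of [12], and the sums over odd harmonics follow Tsypkin [14]. The convexification follows Filippov [15], and smoothing by dither is classical [16]. Fredholm alternatives for homogeneous set-valued maps go back to Lasota [17], and degree theory was used to justify describing functions by Bergen and Franks [18]. What allows their use here is a bound on the total jump of the reset state that does not depend on the number of resets.

Section 2 defines the system and its responses. Sections 3–5 state the main results, Section 6 contains the case study, and Section 7 concludes. The proofs are in the appendices.

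## 2. Preliminaries

### 2.1. The Reset Feedback Control System

We use the structure of [6]:
$$
e=r-\mathcal C_4y,\quad z=\mathcal C_1e,\quad z_s=\mathcal C_sz,\quad u=\mathcal C_3(m+\mathcal C_2z),\quad y=\mathcal P(u+d).
$$
The blocks are scalar, linear and time invariant, and they act on periodic signals through their frequency responses. The reset controller is
$$
\dot x_r=A_Rx_r+B_Rz,\qquad m=C_Rx_r+D_Rz,\qquad x_r(t^+)=\operatorname{diag}(\Gamma,I)\,x_r(t^-), \tag{1}
$$
with jumps at the zero crossings of $z_s$. The matrix $\Gamma\in\mathbb R^{n_\rho\times n_\rho}$ has spectral radius less than one. In [6], $n_\rho=1$ and $\Gamma=\gamma$. The reset states are $x=E^\top x_r$, where $E=[I_{n_\rho}\ 0]^\top$.

Put $\Phi=(sI-A_R)^{-1}$ and $\mathcal C_l=C_R\Phi B_R+D_R$, and define
$$
\begin{aligned}
\mathcal L_l&=\mathcal C_1(\mathcal C_l+\mathcal C_2)\mathcal C_3\mathcal P\mathcal C_4,&\mathcal S_l&=1/(1+\mathcal L_l),\\
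G_u&=\mathcal S_l\mathcal C_3C_R\Phi E,& G_e&=-\mathcal C_4\mathcal PG_u,\\
G_s&=\mathcal C_s\mathcal C_1G_e,& G_x&=E^\top\Phi(E+B_R\mathcal C_1G_e).
\end{aligned}\tag{2}
$$
The last four are the base-linear transfer functions from a signal added to $\dot x$ to $u$, $e$, $z_s$ and $x$.

### 2.2. Harmonic Description of the Linear Part

Fix $\omega>0$ and use the phase $\theta=\omega t$. A function or measure is *symmetric* if a shift by $\pi$ changes its sign. **The index $n$ always runs over the positive odd integers.** The phasors of a symmetric measure are
$$
\mu_n=\frac{2j}{\pi}\int_{[0,\pi)}\mathrm e^{-jn\theta}\,d\mu(\theta).
$$
For a function $g$ we take $d\mu=g\,d\theta$, so that $g=\sum_n\operatorname{Im}(g_n\mathrm e^{jn\theta})$.

Let $\|\mu\|$ be the total variation on $[0,\pi)$. Bounded sets of measures carry the weak-$*$ topology, which is induced by the distance $\sum_n2^{-n}|\mu_n-\mu_n'|$. Closed balls are compact in this topology, and convergence in it is written $\rightharpoonup$.

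Write $q=z_s$ for the trigger, $w=E^\top(A_Rx_r+B_Rz)/\omega$ for the flow of $x$, and $\mu$ for its jump measure. Then $dx=w\,d\theta+d\mu$, and for symmetric signals
$$
x(\theta)=\frac12\int_{(\theta-\pi,\theta]}(w\,d\theta'+d\mu),\qquad x_n=\frac{w_n+\mu_n}{jn}. \tag{3}
$$
The phasors of $x_r$ are $\Phi(jn\omega)(B_Rz_n+\omega E\mu_n)$. Solving the loop equations at each harmonic gives
$$
(u_n,e_n,q_n,x_n)=(u^0_n,e^0_n,q^0_n,x^0_n)+\omega\,(G_u\mu_n,\,G_e\mu_n,\,G_s\mu_n,\,G_x\mu_n). \tag{4}
$$
Here the transfer functions are evaluated at $jn\omega$, and the superscript $0$ marks the periodic solution without resets. By (3) and (4),
$$
q_n=q_n^0+K_n\mu_n,\quad w_n=w_n^0+H_n\mu_n,\qquad K_n=\omega G_s(jn\omega),\quad H_n=jn\omega G_x(jn\omega)-I.
$$
We abbreviate this as $(q,w)=f+D\mu$, with *forcing* $f=(q^0,w^0)$ and *data* $D=(K_n,H_n)_n$. An integer $k\ge1$ is fixed throughout.

**Assumption 1.** All blocks, $\Phi$ and $\mathcal S_l$ are finite at the points $jn\omega$, and
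$$
\|D\|:=\sum_nn^k\|K_n\|+\Big(\sum_n\|H_n\|^2\Big)^{1/2}<\infty .
$$

Call the loop *rational of degree $\varrho$* if all blocks are proper and rational, $\mathcal C_1\mathcal C_3\mathcal P\mathcal C_4$ is strictly proper, and $\mathcal C_s\mathcal C_1\mathcal C_3\mathcal P\mathcal C_4$ has relative degree $\varrho$. Then $H_n=O(n^{-1})$ and $K_n=O(n^{-\varrho-1})$, locally uniformly in $\omega$. For $\varrho\ge k+1$, Assumption 1 therefore holds whenever no $jn\omega$ is a pole, and $D$ is continuous at such $\omega$. Adding a delay to the plant does not change these estimates. The closed-loop validation example of [6] has $\varrho=4$.

Let $\mathcal V$ be the space of symmetric pairs $v=(q,w)\in C^k\times L^2$, with
$$
\|v\|=\|q\|_{C^k}+\|w\|_{L^2(0,\pi)},\qquad \|q\|_{C^k}=\max_{0\le i\le k}\|q^{(i)}\|_\infty .
$$
Since $|\mu_n|\le2\|\mu\|/\pi$, we have $\|D\mu\|\le\|D\|\,\|\mu\|$.

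### 2.3. The Reset Law and Periodic Responses

Call $q$ *regular* if all its zeros are simple. Let its zeros in $[0,\pi)$ be $\theta_1<\dots<\theta_p$, where $p\ge1$ by symmetry, and put $\theta_{p+1}=\theta_1+\pi$. The law (1) reads
$$
x(\theta_{i+1}^-)=\Gamma x(\theta_i^-)+b_i,\qquad b_i=\int_{\theta_i}^{\theta_{i+1}}w\,d\theta .
$$
It has exactly one symmetric solution, given by
$$
x(\theta_1^-)=-(I+\Gamma^p)^{-1}\sum_{i=1}^p\Gamma^{p-i}b_i. \tag{5}
$$
Denote the jump measure of this solution by $M(q,w)$.

When $q$ touches zero, an arbitrarily small perturbation can create or remove two resets. We treat this discontinuity by convexification. Let $\mathcal M_\delta(q,w)$ be the closed convex hull of
$$
\{M(\tilde q,w):\ \tilde q\text{ symmetric and regular},\ \|\tilde q-q\|_{C^k}<\delta\},
$$
and put $\mathcal M(q,w)=\bigcap_{\delta>0}\mathcal M_\delta(q,w)$.

**Lemma 1.** There is a constant $c$, depending only on $\Gamma$, such that the following hold.

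(a) Every $\mu\in\mathcal M_\delta(q,w)$ satisfies $\|\mu\|\le c\|w\|_{L^2}$. Moreover, $\mathcal M(\alpha v)=\alpha\mathcal M(v)$ for real $\alpha\ne0$.

(b) If $v^i\to v$, $\delta_i\to0$, $\mu^i\in\mathcal M_{\delta_i}(v^i)$ and $\mu^i\rightharpoonup\mu$, then $\mu\in\mathcal M(v)$.

(c) Every $\mu\in\mathcal M(q,w)$ is supported on the zeros of $q$, and its state (3) satisfies $x(\theta^+)=\Gamma x(\theta^-)$ at every simple zero. For regular $q$, $\mathcal M(q,w)=\{M(q,w)\}$.

(d) Let $n_\rho=1$ and $k\ge2$. Suppose that $\theta_*$ is the only multiple zero of $q$ in $[0,\pi)$ and that $q''(\theta_*)\neq0$. Then for each $\mu\in\mathcal M(q,w)$ there is $\lambda\in[\gamma^2,1]$ with $x(\theta_*^+)=\lambda x(\theta_*^-)$.

*Proof.* See Appendix A. ∎

Thus $\mathcal M$ differs from (1) only at multiple zeros. At the tangency in (d), it allows a partial reset between no reset and two resets.

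**Definition 1.** A *response* of $(D,f)$ is a symmetric measure with
$$
\mu\in\mathcal M(f+D\mu).
$$
It is *classical* if its trigger is regular. The data $D$, or the frequency $\omega$, are *resonant* if $(D,0)$ has a nonzero response.

By (4) and Lemma 1(c), classical responses are exactly the symmetric periodic solutions of the original loop whose trigger has only simple zeros.

## 3. Main Result 1: Existence and Exact Form of the Closed-Loop HOSIDFs

**Theorem 1.** Let Assumption 1 hold, and let $\omega$ be non-resonant.

(a) For every $f\in\mathcal V$, the set of responses is nonempty and compact. All responses satisfy $\|\mu\|\le C\|f\|$, with $C$ independent of $f$. This remains true, with the same $C$, for all data sufficiently close to $D$.

(b) Let $\mu$ be any response to $r=\sin\omega t$, $d=0$. With $\delta_{n1}$ the Kronecker delta, its sensitivity, control sensitivity and complementary sensitivity HOSIDFs are
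$$
\begin{aligned}
\mathcal S_n(\omega)&=\delta_{n1}\mathcal S_l(j\omega)+\omega G_e(jn\omega)\mu_n,\\
\mathcal{CS}_n(\omega)&=\delta_{n1}[\mathcal S_l\mathcal C_1(\mathcal C_l+\mathcal C_2)\mathcal C_3](j\omega)+\omega G_u(jn\omega)\mu_n,\\
\mathcal T_n(\omega)&=\mathcal P(jn\omega)\,\mathcal{CS}_n(\omega).
\end{aligned}\tag{6}
$$
For a response $\mu$ to $d=\sin\omega t$, $r=0$, the process sensitivity HOSIDFs are
$$
\mathcal{PS}_n(\omega)=-\delta_{n1}[\mathcal S_l\mathcal C_4\mathcal P](j\omega)+\omega G_e(jn\omega)\mu_n.
$$

(c) Let $\Omega$ be a compact interval of non-resonant frequencies on which Assumption 1 holds and $D$ and $f$ are continuous. Then there is a compact connected set of pairs $(\omega,\mu)$, with $\mu$ a response at $\omega$, whose projection is all of $\Omega$.

*Proof.* See Appendix B. ∎

Non-resonance is also necessary for (a). At a resonant frequency the responses to $f=0$ form an unbounded cone, by Lemma 1(a). Part (c) says that the closed-loop frequency response has a connected branch across the whole band, however often the number of resets changes.

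The next corollary determines $\mu_n$ from frequency response data. Let $\sigma$ be the symmetric function equal to $1$ on $(0,\pi]$, so that $\sigma(0)=-1$. Define
$$
\kappa(\theta)=\frac2\pi\sum_n\operatorname{Re}\big(K_n\mathrm e^{jn\theta}\big),\qquad
\Xi(\theta)=\frac{\sigma(\theta)}2I+\frac2\pi\sum_n\operatorname{Re}\frac{H_n\mathrm e^{jn\theta}}{jn}.
$$

**Corollary 1.** Let $\|D\|<\infty$. Suppose that the trigger of a response has finitely many zeros $\theta_1,\dots,\theta_p$ in $[0,\pi)$, and let $J_i$ be the jump at $\theta_i$. Then
$$
\mu_n=\frac{2j}\pi\sum_{l=1}^pJ_l\,\mathrm e^{-jn\theta_l},\qquad q(\theta)=q^0(\theta)+\sum_{l=1}^p\kappa(\theta-\theta_l)J_l. \tag{7}
$$
The classical responses with $2p$ resets per cycle are exactly the solutions of
$$
q(\theta_i)=0,\qquad J_i=(\Gamma-I)\Big(x^0(\theta_i)+\sum_{l=1}^p\Xi(\theta_i-\theta_l)J_l\Big),\qquad i=1,\dots,p, \tag{8}
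$$
for which the $\theta_i$ are distinct simple zeros of $q$ and $q$ has no other zero modulo $\pi$.

*Proof.* By Lemma 1(c), $\mu$ consists of atoms at the zeros of $q$, which gives (7). Next, $x_n-x_n^0=(I+H_n)\mu_n/(jn)$, and $\sigma=\frac4\pi\sum_n\sin(n\theta)/n$ away from its jumps. Since $\sigma$ is left continuous, $x(\theta^-)=x^0(\theta)+\sum_l\Xi(\theta-\theta_l)J_l$. The second equation in (8) is therefore the jump rule in (1). ∎

**Remark 1.** Parts (a) and (c) allow any symmetric forcing in $\mathcal V$, for example a multisine of odd harmonics. They also hold for several reset elements with separate triggers. One takes for $\mathcal M$ the Cartesian product of the individual maps and applies Lemma 1 and the averaging in Appendix B to each factor.

## 4. Main Result 2: A Non-Resonance Test and Bounds for All HOSIDFs

**Theorem 2.** Let Assumption 1 hold. Suppose that a real symmetric matrix $Q$ and a vector $\beta\in\mathbb R^{n_\rho}$ satisfy $\Gamma^\top Q\Gamma\preceq Q$ and
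$$
W_n:=\operatorname{He}\big(QG_x(jn\omega)+\beta G_s(jn\omega)\big)\succ0\quad\text{for all odd }n, \tag{9}
$$
where $\operatorname{He}A=(A+A^*)/2$. Then $\omega$ is non-resonant.

For a sinusoidal input, put
$$
Y=Qx_1^0+\beta q_1^0,\qquad b=\tfrac12\big(Y^*W_1^{-1}Y\big)^{1/2},\qquad \zeta_n=\omega\mu_n+\tfrac12\delta_{n1}W_1^{-1}Y .
$$
Every response satisfies
$$
\sum_n\zeta_n^*W_n\zeta_n\le b^2. \tag{10}
$$
In particular, for $r=\sin\omega t$ and $d=0$,
$$
\Big|\mathcal S_n(\omega)-\delta_{n1}\Big(\mathcal S_l(j\omega)-\tfrac12G_e(j\omega)W_1^{-1}Y\Big)\Big|
\le b\,\big(G_e(jn\omega)W_n^{-1}G_e(jn\omega)^*\big)^{1/2}. \tag{11}
$$

*Proof.* See Appendix C. ∎

The $H_\beta$ condition [10, 11], written for the trigger $z_s$, requires $Q\succ0$ with $\Gamma^\top Q\Gamma\preceq Q$ and $\beta$ such that $QG_x+\beta G_s$ is strictly positive real. It implies (9) at every $\omega$, which gives the following.

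**Corollary 2.** Consider a rational loop of degree $\varrho\ge k+1$ that satisfies the $H_\beta$ condition. At every $\omega$ for which no block and no entry of $\Phi$ has a pole at a point $jn\omega$, each sinusoidal input has a response, and all its responses obey (10).

**Remark 2.** Condition (9) asks less than $H_\beta$. It involves only the odd harmonics of one frequency, $Q$ and $\beta$ may depend on that frequency, and no stability is required. Its proof applies the dissipation inequality behind $H_\beta$ harmonic by harmonic, as is done for periodic integral quadratic constraints in [13].

## 5. Main Result 3: Convergence of Harmonic Truncations

Consider a sinusoidal input. The *level-$N$ model* replaces $K_n$ by zero for $n>N$ and leaves $H_n$ unchanged. Its resets are triggered by the harmonics of $z_s$ up to order $N$, so level $1$ is Assumption 3 of [6]. A nonzero level-$N$ trigger has at most $N$ zeros in $[0,\pi)$, so Corollary 1 applies with $p\le N$. Let $\mathcal S_n^{(N)}$ denote (6) evaluated on a level-$N$ response.

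A classical response is *nondegenerate* if the Jacobian of (8) with respect to $(\theta_i,J_i)_{i\le p}$ is invertible there.

**Theorem 3.** Let Assumption 1 hold, let $\omega$ be non-resonant, and let the input be sinusoidal.

(a) For all large $N$, the level-$N$ model has responses. Their largest distance from the set of exact responses tends to zero. The same holds if $H_n$ is also replaced by zero for $n>N$, so that only finitely many frequency response samples are used.

(b) Let the loop be rational of degree $\varrho\ge k+1$, and let $\mu$ be a nondegenerate classical response. For all large $N$, a fixed neighbourhood of $\mu$ contains exactly one level-$N$ response. It is classical, has the same number of resets as $\mu$, and satisfies
$$
\sup_n\big|\mathcal S_n^{(N)}(\omega)-\mathcal S_n(\omega)\big|\le C'\sum_{n>N}\|K_n\|=O(N^{-\varrho}), \tag{12}
$$
with $C'$ independent of $N$.

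(c) If, for such a rational loop, every exact response is classical and nondegenerate, then their number is finite. It equals the number of level-$N$ responses for all large $N$.

*Proof.* See Appendix D. ∎

## 6. Case Study: A Loop That Needs Partial Resets

### 6.1. A Frequency Band Without Classical Responses

Take $\mathcal C_1=\mathcal C_3=\mathcal C_4=\mathcal C_s=1$ and $\mathcal C_2=0$. The controller is the first-order reset element $\dot x=-x+e$, $m=x$, with $\gamma=0$. Put
$$
\tau=\frac16,\quad X_0=\int_0^\pi\mathrm e^{t-\pi}\sin t\,dt,\quad X_1=\int_\tau^\pi\mathrm e^{t-\pi}\sin t\,dt,\quad h=\frac{2\sin\tau}{X_0+X_1}.
$$
For an integer $\nu\ge k+1$, let the plant be
$$
\mathcal P(s)=\frac{a_\nu(s+1)}{(1+\tau s/\nu)^{\nu+1}},\qquad a_\nu=\frac{h\tau\,\mathrm e^\nu\,\nu!}{\nu^{\nu+1}} .
$$

A *full-reset solution* is a symmetric solution in which $x$ is set to zero on a locally finite, $\pi/\omega$-periodic set of zeros of $e$, and $e$ does not take both signs on any interval free of resets. This includes all classical responses. It also covers both usual conventions at a tangency, namely a full reset or no reset.

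**Proposition 1.** There are $\nu_0$ and $\delta_0>0$ such that, for every $\nu\ge\nu_0$, the loop satisfies the $H_\beta$ condition but has no full-reset solution for $r=\sin\omega t$, $d=0$ and $|\omega-1|<\delta_0$.

*Proof.* See Appendix E. ∎

The mechanism is as follows. The main reset produces a dip in the error a time $\tau$ later. If the dip reaches zero, the extra reset weakens the next main reset, and the next dip is too shallow to reach zero. If the dip does not reach zero, the next one does.

By Corollary 2, responses exist throughout this band, and by Proposition 1 each of them has a multiple zero. Theorem 1 would therefore be false for classical responses alone. For the same reason, we do not use the inference in [10, Theorem 1 and Corollary 1] from $H_\beta$ to a symmetric steady state.

### 6.2. Discussions

Compared with [6, Theorem 2], Theorem 1 removes the first-harmonic trigger, the two-reset condition and the restriction to one reset state. It replaces the convergence hypothesis by non-resonance. It adds Assumption 1, which excludes a trigger path of relative degree one around a first-order reset element.

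The results concern symmetric periodic solutions. They do not say that a response is unique or attracting, so the HOSIDFs may be multivalued. Nor do they say that every non-classical response has finitely many zeros. When the loop does settle to a symmetric steady state with simple zeros, that steady state is a classical response, and (6)–(8) describe it without approximation.

## 7. Conclusion

Under Assumption 1, and with the zero-crossing law convexified at multiple zeros, closed-loop HOSIDFs exist at every non-resonant frequency, for any number of resets. A test at the odd harmonics certifies non-resonance and bounds all HOSIDFs. The first-harmonic model is the first member of a sequence of models whose responses approach the exact ones. Some relaxation at multiple zeros is unavoidable, even under the $H_\beta$ condition. Deciding from frequency response data which multiple-reset responses attract nearby trajectories is left for future work.

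## Appendix A. The Proof of Lemma 1

**(a)** Choose a norm $|\cdot|_*$ and $a<1$ with $|\Gamma\xi|_*\le a|\xi|_*$. Sum the inequalities $|x(\theta_{i+1}^-)|_*\le a|x(\theta_i^-)|_*+|b_i|_*$ and use $x(\theta_{p+1}^-)=-x(\theta_1^-)$. This gives
$$
(1-a)\sum_{i=1}^p|x(\theta_i^-)|_*\le\int_0^\pi|w|_*\,d\theta .
$$
The jumps are $(\Gamma-I)x(\theta_i^-)$. Hence $\|M(q,w)\|\le c\|w\|_{L^2}$, with $c$ independent of $q$ and $p$. The bound passes to closed convex hulls. Homogeneity follows from $M(\alpha q,\alpha w)=\alpha M(q,w)$.

**(b)** The map $M(\tilde q,\cdot)$ is linear with norm at most $c$. For fixed $\delta$ and large $i$, it follows that
$$
\mathcal M_{\delta_i}(v^i)\subset\mathcal M_\delta(v)+\{\mu':\|\mu'\|\le c\|w^i-w\|_{L^2}\},
$$
because the right side is compact and convex and contains the generators of the left side. Hence $\mu\in\mathcal M_\delta(v)$ for every $\delta$.

**(c)** If $q$ has no zero on a compact interval, neither has any nearby $\tilde q$. For small $\delta$, all members of $\mathcal M_\delta(q,w)$ then vanish on the interior of that interval. This proves the statement on the support.

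Let $\theta_0$ be a simple zero, and take $\eta>0$ so small that $q'\neq0$ on $[\theta_0-2\eta,\theta_0+2\eta]$. For small $\delta$, each admissible $\tilde q$ has exactly one zero in this interval, within $\eta/2$ of $\theta_0$. Its state satisfies
$$
|x(\theta_0+\eta)-\Gamma x(\theta_0-\eta)|\le\max(1,\|\Gamma\|)\int_{\theta_0-\eta}^{\theta_0+\eta}|w|\,d\theta .
$$
All measures involved vanish on fixed neighbourhoods of $\theta_0\pm\eta$. By (3), the values $x(\theta_0\pm\eta)$ are therefore affine and weak-$*$ continuous in $\mu$. So the inequality holds on $\mathcal M_\delta(q,w)$, and hence on $\mathcal M(q,w)$. Letting $\eta\to0$ gives the jump rule.

For regular $q$, the set $\mathcal M(q,w)$ contains $M(q,w)$. By the uniqueness in (5), it contains nothing else.

**(d)** All zeros of $q$ are isolated. Let $p$ be the number of simple zeros in $[0,\pi)$. Since $q$ changes sign, $p\ge1$. Let $x^\lambda$ be the symmetric solution with factor $\gamma$ at the simple zeros and factor $\lambda$ at $\theta_*$, and let $\mu^\lambda$ be its jump measure.

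A regular $\tilde q$ close to $q$ in $C^2$ has one zero near each simple zero, either no zero or two zeros near $\theta_*$, and no others. As $\delta\to0$, formula (5) shows that $M(\tilde q,w)$ approaches the pair $\{\mu^1,\mu^{\gamma^2}\}$. Thus $\mathcal M(q,w)$ lies in the segment joining these two measures.

Propagation over half a period gives $x^\lambda(\theta_*^-)=b_*/(1+\lambda\gamma^p)$, with $b_*$ independent of $\lambda$. The values for $\lambda=1$ and $\lambda=\gamma^2$ therefore have the same sign or both vanish. The jump factor of a convex combination is then a weighted mean of $1$ and $\gamma^2$. ∎

## Appendix B. The Proof of Theorem 1

We use three standard facts.

- *Borsuk's theorem* [19]. Let $F$ be a continuous odd map from a closed ball centred at $0$ in a finite-dimensional normed space into that space, with no zero on the boundary. Then its Brouwer degree is odd.
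- *Leray–Schauder continuation* [20]. Let $F(\cdot\,;\omega)$ be a continuous family of maps on such a ball, indexed by a compact interval, with no boundary zeros and with nonzero degree. Then its zero set contains a compact connected set that projects onto the interval.
- In a compact metric space, a sequence of nonempty compact connected sets has a subsequence converging in the Hausdorff distance to a compact connected set.

**Step 1: Pass to limits in approximate responses.**

Suppose that $D^i\to D$, $f^i\to f$ and $\delta_i\to0$. Let $\mu^i$ be a bounded sequence with
$$
\mu^i\in\mathcal M_{\delta_i}(v^i),\qquad v^i=f^i+D^i\mu^i .
$$
Along a subsequence, $\mu^i\rightharpoonup\mu$. The phasors $\mu_n^i$ are uniformly bounded and converge for each $n$. Dominated convergence in the two sums defining $\|D\|$ gives $D\mu^i\to D\mu$ in $\mathcal V$. Also, $\|(D^i-D)\mu^i\|\to0$. Hence $v^i\to f+D\mu$ **in norm**, and by Lemma 1(b), $\mu$ is a response of $(D,f)$.

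**Step 2: Derive the a priori bound.**

We claim that $\|\mu\|\le C\|f\|$ holds, with one constant $C$, for all responses and all data near $D$. Otherwise, by homogeneity, there are $D^i\to D$, $f^i\to0$ and responses $\mu^i$ of $(D^i,f^i)$ with $\|\mu^i\|=1$.

By Step 1, a subsequence converges to a response of $(D,0)$, which is zero by non-resonance. Then $v^i\to0$ in norm. This contradicts $1=\|\mu^i\|\le c\|v^i\|$.

Taking $f=0$ shows that all data near $D$ are non-resonant. The bound and Step 1 also show that the set of responses is compact.

**Step 3: Smooth the reset law.**

Let $\mathcal V_N\subset\mathcal V$ consist of the trigonometric polynomials of degree at most $N$. For $(q,w)\in\mathcal V_N$ and $\varepsilon>0$, define
$$
M^\varepsilon(q,w)=\frac1\pi\iint_{s_1^2+s_2^2<1}M\big(q+\varepsilon(s_1\cos\theta+s_2\sin\theta),\,w\big)\,ds_1\,ds_2 .
$$
The perturbed trigger has a multiple zero at $\theta$ only if
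$$
\varepsilon(s_1,s_2)=-\big(q\cos\theta-q'\sin\theta,\ q\sin\theta+q'\cos\theta\big).
$$
These points form a smooth closed curve, which has measure zero.

At a regular trigger, $M$ is weak-$*$ continuous in $(q,w)$, because simple zeros move continuously and the jumps are given by (5). By Lemma 1(a) and dominated convergence, each phasor of $M^\varepsilon$ is continuous on $\mathcal V_N$.

An average lies in the closed convex hull of the values averaged, so $M^\varepsilon(v)\in\mathcal M_\varepsilon(v)$. The substitution $(s_1,s_2)\mapsto-(s_1,s_2)$ shows that $M^\varepsilon(-v)=-M^\varepsilon(v)$.

**Step 4: Solve the finite-dimensional problems.**

Let $\Omega$ be as in (c). It may be a single point. By Step 2 and compactness of $\Omega$, there is $R>0$ such that
$$
\|\alpha f(\omega)+D(\omega)\mu\|<R \tag{B.1}
$$
for all $\omega\in\Omega$, all $\alpha\in[0,1]$ and all responses $\mu$ of $(D(\omega),\alpha f(\omega))$.

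Let $D_N$ be $D$ with all entries for $n>N$ set to zero, and let $f_N\in\mathcal V_N$ be the Fejér mean of $f$. These operations are uniformly bounded and converge strongly to the identity. Hence $D_N\to D$ and $f_N\to f$ uniformly on $\Omega$. Define the continuous map
$$
F_N(v;\alpha,\omega)=v-\alpha f_N(\omega)-D_N(\omega)M^{1/N}(v)\in\mathcal V_N,\qquad v\in\mathcal V_N .
$$

For large $N$, it has no zero with $\|v\|=R$. Otherwise, take a sequence of such zeros along which $N\to\infty$ and $(\alpha,\omega)$ converges. The measures $M^{1/N}(v)$ are bounded by $cR$. Step 1 then gives a response for which the left side of (B.1) equals $R$, a contradiction.

The map $F_N(\cdot\,;0,\omega)$ is odd, so its degree on the ball of radius $R$ is odd. By homotopy invariance, the degree is also odd at $\alpha=1$. Continuation gives a compact connected set of pairs $(\omega,v)$ with $F_N(v;1,\omega)=0$ and $\|v\|<R$ that projects onto $\Omega$.

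**Step 5: Remove the approximation.**

Map this set by $(\omega,v)\mapsto(\omega,M^{1/N}(v))$. The image is a compact connected subset of $\Omega\times\{\|\mu\|\le cR\}$. A subsequence of these images converges to a compact connected set, which still projects onto $\Omega$.

Each point $(\omega,\mu)$ of the limit set is a limit of pairs $(\omega_N,\mu^N)$ with
$$
\mu^N\in\mathcal M_{1/N}\big(f_N(\omega_N)+D_N(\omega_N)\mu^N\big).
$$
By Step 1, $\mu$ is a response at $\omega$. This proves (c).

With $\Omega$ a point, the argument gives a response for any non-resonant data of finite norm. Together with Step 2, this proves (a). Part (b) is (4) with $e_n^0=\mathcal S_l(r_n-\mathcal C_4\mathcal Pd_n)$, $u_n^0=\mathcal C_1(\mathcal C_l+\mathcal C_2)\mathcal C_3e_n^0$ and $y_n=\mathcal P(u_n+d_n)$. ∎

## Appendix C. The Proof of Theorem 2

**Step 1: Derive two constraints valid for every reset pattern.**

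For $\mu=M(\tilde q,w)$, the function $x^\top Qx$ is $\pi$-periodic. Hence
$$
\int_0^\pi x^\top Qw\,d\theta=\frac12\sum_ix(\theta_i^-)^\top\big(Q-\Gamma^\top Q\Gamma\big)x(\theta_i^-)\ge0 .
$$
The left side equals $\frac\pi2\sum_n\operatorname{Re}(w_n^*Qx_n)$. For fixed $w$ it is affine in $\mu$. It is weak-$*$ continuous on bounded sets, by (3) and $\sum_n|w_n|/n<\infty$. It is therefore nonnegative on $\mathcal M(q,w)$.

Substitute $w_n=jnx_n-\mu_n$. Since $x_n^*Qx_n$ is real, we obtain
$$
\sum_n\operatorname{Re}(\mu_n^*Qx_n)\le0 .
$$
Since $\mu$ is supported on the zeros of $q$ and $\sum_n|q_n|<\infty$ for the forcings considered here, we also have
$$
0=\int_{[0,\pi)}q\,\beta^\top d\mu=\frac\pi2\sum_n\operatorname{Re}(\mu_n^*\beta q_n).
$$

**Step 2: Insert the loop equations.**

Add the two constraints and use (4). For sinusoidal or zero forcing,
$$
\omega\sum_n\mu_n^*W_n\mu_n+\operatorname{Re}(\mu_1^*Y)\le0 .
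$$
If $f=0$, then $Y=0$, and (9) forces $\mu=0$. So $\omega$ is non-resonant.

In general, multiplying by $\omega$ and completing the square gives (10). The left side of (11) equals $|G_e(jn\omega)\zeta_n|$, so (11) follows from (10) and the Cauchy–Schwarz inequality. ∎

## Appendix D. The Proof of Theorem 3

**(a)** Both truncations converge to $D$ in norm. By Theorem 1(a), they have responses for large $N$, and these responses are uniformly bounded. By Step 1 of Appendix B, every sequence of them with $N\to\infty$ has a subsequence converging to an exact response. This proves (a).

**(b)** For a rational loop, $H_n=H_\infty/(jn)+O(n^{-2})$ with a real matrix $H_\infty$. The derivative of the series in $\Xi$ is thus a multiple of $\sigma$ plus a continuous function. So $\Xi$ is $C^1$ off $\pi\mathbb Z$.

Write (8) as $\Psi(\xi)=0$ with $\xi=(\theta_i,J_i)_i$, identifying $(\theta_i,J_i)$ with $(\theta_i+\pi,-J_i)$. Let $\xi_0$ represent $\mu$. The terms with $i=l$ contain the constant $\Xi(0)$, and the other differences $\theta_i-\theta_l$ avoid $\pi\mathbb Z$. Hence $\Psi$ is $C^1$ near $\xi_0$.

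Let $\Psi_N$ be the corresponding level-$N$ map, and put $\varepsilon_N=\sum_{n>N}\|K_n\|$. The two maps differ only by the tail of $\kappa$. Near $\xi_0$,
$$
|\Psi_N-\Psi|=O(\varepsilon_N),\qquad \|\Psi_N'-\Psi'\|=O\Big(\sum_{n>N}n\|K_n\|\Big)\to0 .
$$
On a small fixed ball about $\xi_0$ and for large $N$, the map $\xi\mapsto\xi-\Psi'(\xi_0)^{-1}\Psi_N(\xi)$ is therefore a contraction with constant $1/2$. It moves $\xi_0$ by $O(\varepsilon_N)$. So $\Psi_N$ has exactly one zero $\xi_N$ in the ball, and $|\xi_N-\xi_0|=O(\varepsilon_N)$.

The trigger of $\xi_N$ converges to $q$ in $C^1$. For large $N$ it thus has exactly $p$ zeros modulo $\pi$, all simple. By Corollary 1, $\xi_N$ is a classical level-$N$ response.

Conversely, let level-$N$ responses converge to $\mu$ along some sequence $N\to\infty$. By Step 1 of Appendix B, their triggers and flows converge in norm. They are then eventually classical with $p$ zeros, and by (5) their zeros and jumps converge to $\xi_0$. They eventually lie in the ball and equal $\xi_N$. This proves uniqueness in a fixed neighbourhood of $\mu$.

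By (7), $|\mu_n^{(N)}-\mu_n|=O(n\varepsilon_N)$ uniformly in $n$. Since $n\|G_e(jn\omega)\|$ is bounded, (6) gives (12).

**(c)** The uniqueness argument, applied to $\Psi$ itself, shows that each exact response is isolated. The set of responses is compact, so it is finite. Parts (a) and (b) then give the one-to-one correspondence. ∎

## Appendix E. The Proof of Proposition 1

**Step 1: Verify the $H_\beta$ condition.**

We have $X_0>X_1=\frac12+\frac12\mathrm e^{\tau-\pi}(\cos\tau-\sin\tau)>\frac12$. Therefore
$$
hX_1<\sin\tau<hX_0,\qquad h<\tfrac13. \tag{E.1}
$$
Bernoulli's inequality gives $|1+j\omega\tau/\nu|^{\nu+1}\ge(1+\tau^2\omega^2/\nu)^{1/2}$. By Stirling's formula,
$$
\|\mathcal P\|_\infty\le a_\nu\big(1+\sqrt\nu/\tau\big)\to h\sqrt{2\pi}<1 .
$$
For large $\nu$, it follows that $\operatorname{Re}(s+1+\mathcal P(s))\ge1-\|\mathcal P\|_\infty>0$ on the closed right half-plane. So the base-linear loop is stable, and $G_x=1/(s+1+\mathcal P)$ is strictly positive real. The $H_\beta$ condition holds with $Q=1$ and $\beta=0$.

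**Step 2: Estimate a hypothetical solution.**

Suppose that full-reset solutions exist along a sequence with $\nu\to\infty$ and $\omega\to1$. All limits below refer to this sequence. We work in the time $t$, put $T=\pi/\omega$, and take norms over half a period.

The impulse response of $\mathcal P(s)/(s+1)$ is
$$
\ell(t)=h\big((t/\tau)\,\mathrm e^{1-t/\tau}\big)^\nu\quad(t\ge0),\qquad \ell(t)=0\quad(t<0).
$$
It satisfies $0\le\ell\le\ell(\tau)=h$ and $\int\ell=a_\nu\to0$. For fixed $\delta>0$, dominated convergence gives
$$
\sum_{i\ge0}\sup\{\ell(t):t\in[iT,(i+1)T],\ |t-\tau|\ge\delta\}\to0 .
$$
With $\mu$ the jump measure, the loop equation is
$$
e=\sin\omega t-\ell*e-\ell*\mu .
$$
Resets do occur, since otherwise $e$ would be a nonzero sinusoid. For consecutive resets $t'<t''$,
$$
\mu(\{t''\})=-\int_{t'}^{t''}\mathrm e^{s-t''}e(s)\,ds. \tag{E.2}
$$
Hence $\|\mu\|\le\|e\|_1$ and $\|e-\sin\omega t\|_1\le2a_\nu\|e\|_1$. So $\|\mu\|$ is bounded, and $e\to\sin t$ in $L^1$ on bounded intervals.

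It follows that $\ell*\mu$ is uniformly bounded. Since $\|\ell*e\|_\infty\le a_\nu\|e\|_\infty$, the error $e$ is uniformly bounded as well, and $\ell*e\to0$ uniformly. For each fixed $\delta>0$, uniformly on bounded intervals,
$$
e(t)=\sin t-\int_{|t-\tau-s|<\delta}\ell(t-s)\,d\mu(s)+o(1). \tag{E.3}
$$

**Step 3: Locate the zeros.**

By the $L^1$ convergence, $e$ eventually takes both signs in every neighbourhood of $0$. So there are resets $t_0\to0$. By (E.2), the positive part of $\mu$ on $(t_0,t_0+T]$ has mass at most
$$
\int_{t_0}^{t_0+T}\max(-e,0)\,dt=o(1).
$$

Let $\delta$ be small. For $t\in[\tau+2\delta,\pi-\delta]$, the integral in (E.3) involves only $s\in(\delta,\pi-\tau)$. Hence $e(t)\ge\sin t-o(1)>0$. By symmetry, every compact subset of $(\tau-\pi,0)$ is eventually free of zeros.

For $t\in[\delta,\tau-2\delta]$, the integral involves only $s\in(-\tau,-\delta)$, so it eventually vanishes. Hence $e(t)=\sin t+o(1)>0$ there.

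The zeros of $e$ in $[-1,T-1]$ therefore accumulate only at $0$ and $\tau$.

**Step 4: Exclude both reset patterns.**

Let $t_1\to0$ be the first reset in $[-1,\tau/2]$, and let $J$ be its jump. By (E.2), the other jumps in this interval have total size $o(1)$. For any times $t\to\tau$, (E.3) with $\delta=\tau/4$ gives
$$
e(t)=\sin\tau-J\,\ell(t-t_1)+o(1). \tag{E.4}
$$
Let $t'$ be the last reset before $t_1+T$. By symmetry and (E.2),
$$
J=\int_{t'}^{t_1+T}\mathrm e^{s-t_1-T}e(s)\,ds .
$$
By Step 3, along a subsequence either $t'\to\tau$ or $t'\to0$.

If $t'\to\tau$, then $J\to X_1$. By (E.4) and (E.1),
$$
0=e(t')\ge\sin\tau-hX_1-o(1)>0,
$$
a contradiction.

If $t'\to0$, then $J\to X_0$. By (E.4) and (E.1), $e(t_1+\tau)\to\sin\tau-hX_0<0$, whereas $e(\tau/2)>0$. So $e$ takes both signs on the reset-free interval $(t',t_1+T)$, again a contradiction.

No such sequence exists, which gives $\nu_0$ and $\delta_0$. ∎
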